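\documentclass[12pt,reqno]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath,mathrsfs}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\renewcommand{\thelemma}{A\arabic{lemma}}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\MX}{\mathcal M_X}
\newcommand{\MY}{\mathcal M_Y}
\newcommand{\Exp}{\operatorname{Exp}}

\begin{document}
\title[Consistency and rates for Fr\'echet oblique forests]
{A Short Proof of Consistency and Rates for Fr\'echet Oblique Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the integrated consistency and the
polynomial risk bounds of Chen, Qiu and Yu for Fr\'echet oblique forests.
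One exponential-moment inequality, valid for every split rule, accounts for
all sampling error. Consistency then follows by selecting a single level of
the tree at which the total split gain is small. The polynomial rate follows
from a bound on oscillation within leaves and involves no split gains. As a
result, the coordinatewise split-compatibility assumption can be deleted from
the rate theorem, and the summability assumption can be weakened.
\end{abstract}

\maketitle

\section{Introduction}

Fr\'echet regression predicts a response $Y$ in a metric space $(\MY,d_Y)$
from a predictor $X$ that may itself be non-Euclidean. Following
\citet{PM}, one estimates
\begin{equation}
 f^\star(x)\in\operatorname*{argmin}_{\omega\in\MY}M(x,\omega),
 \qquad M(x,\omega)=\E\{d_Y^2(Y,\omega)\mid X=x\}.
 \label{eq:target}
\end{equation}
Forest estimators of $f^\star$ were studied by \citet{QYZ} for vector
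predictors and by \citet{Cap} for object predictors. \citet{CQY} introduced
the Fr\'echet oblique forest, whose splits threshold an Alexandrov inner
product. Their Theorem~1 gives integrated consistency, and their Theorem~2
gives a polynomial rate. This note proves both.

The closest earlier analysis is that of \citet{CCK} for Euclidean oblique
trees, which builds on \citet{KT}. It has three stages. By averaging over a
specially constructed distribution of splits, the best gain at a node is
bounded below in terms of the excess training error and the total variation
of a competing function. This yields a quadratic recursion across levels,
from which the training error is bounded. Empirical-process theorems for
data-dependent partitions \citep{GKKW} then convert training error into risk.
\citet{ZLX} and \citet{ZM} follow the same plan, and \citet{CQY} model their
assumptions on it. The text of the last paper available to us contains no
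proofs, so the three-stage argument is our point of comparison.

We simplify that argument in three ways. First, one direct application of
Hoeffding's lemma replaces the empirical-process theorems. It controls the
noise and the passage from the empirical to the population norm at once, with
no symmetrization, chaining or peeling. Second, consistency needs neither the
total-variation bound on the gain nor the recursion. The gains of a depth-$K$
tree have a bounded sum, so at some level they total $O(1/K)$, and there the
residual is nearly orthogonal to every split. Third, the rate needs no
analysis of gains at all. The local-variation assumption already makes the
regression function nearly constant on the leaves, which bounds the bias. The
rate theorem therefore holds without its split-compatibility assumption.

The individual devices are known. Exponential-moment bounds with a negative
quadratic term are standard for least squares \citep{Barron,LRS}, and
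\citet{XGT} derive related uniform bounds for axis-aligned trees from
localized Rademacher complexity. The choice of a level with small gain is the
energy-increment argument behind weak regularity \citep{FK}. The expression
of a gain through a covariance appears in \citet{KT} and \citet{ZM}.
\citet{SBV} control the bias of a forest by variation within cells, and
\citet{DS} prove density of ridge functions by means of exponentials. We pass
from criteria to their minimizers by the usual arguments for Fr\'echet means
\citep{PM,Schotz}.

\section{Methodology}

\subsection{Fr\'echet oblique trees and forests}

We recall the construction of \citet{CQY}. The predictor space $(\MX,d_X)$ is
geodesic and has a deterministic anchor $\mu$. With $\angle_\mu$ the
Alexandrov angle between selected minimizing geodesics from $\mu$, the score
and the class of splits are
\begin{gather*}
 h_\mu(x,\beta)=d_X(\mu,x)\,d_X(\mu,\beta)\cos\angle_\mu(x,\beta),\\
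 \mathcal H_\mu=\bigl\{\{x:h_\mu(x,\beta)\le c\}:
                  \beta\in\MX,\ c\in\mathbb R\bigr\};
\end{gather*}
the score vanishes when $x=\mu$ or $\beta=\mu$. A tree of depth $K$ has root
$\MX$ and divides each node $t$ of depth less than $K$ into $t_L=t\cap A$ and
$t_R=t\setminus A$, for some $A\in\mathcal H_\mu$ depending on $t$.

A tree rule is a measurable, possibly randomized procedure that builds such a
tree $T_{m,K}$ from $m$ independent copies of $(X,Y)$. Its split at $t$ has
parameters $(\widehat\beta_t,\widehat c_t)$. The particular splitting
criterion matters below only through the assumptions. Let $\mathcal L_k$ be
the set of nodes at depth $k$, let $n_t$ count the observations in $t$, and
put $w_t=n_t/m$, $p_{t,L}=n_{t_L}/n_t$ and $p_{t,R}=n_{t_R}/n_t$. We consider
only admissible depths, those for which every node of the fitted tree
contains an observation.

Given independent copies $(X_i,Y_i)$, $1\le i\le n$, the forest applies the
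rule at depth $K_n$ to $B_n$ subsamples of size $N_n$. Their index sets
$\mathcal I^{(b)}$ are drawn without replacement and independently of the
data. If $\ell_b(x)$ is the leaf of tree $b$ containing $x$, the weights and
the criterion are
\[
 \bar\alpha_i(x)=\frac1{B_n}\sum_{b=1}^{B_n}
 \frac{\one\{i\in\mathcal I^{(b)},\,X_i\in\ell_b(x)\}}
      {\#\{l\in\mathcal I^{(b)}:X_l\in\ell_b(x)\}},
 \qquad
 \widehat M_n(x,\omega)=\sum_{i=1}^n\bar\alpha_i(x)d_Y^2(Y_i,\omega).
\]
The prediction $\widehat f_n(x)$ is a measurable minimizer of
$\widehat M_n(x,\cdot)$.

\subsection{Leaf averages as projections}

For real functions $a,b$ of $(x,y)$ and the sample underlying $T_{m,K}$, put
\[
 \langle a,b\rangle_m=\frac1m\sum_{i=1}^m a(X_i,Y_i)b(X_i,Y_i),
 \qquad \|a\|_m^2=\langle a,a\rangle_m .
\]
Let $\Pi_ka$ be the function of $x$ that equals, on each $t\in\mathcal L_k$,
the sample mean $\bar a_t$ of $a$ in $t$. Then $\Pi_k$ is an orthogonal
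projection for $\langle\cdot,\cdot\rangle_m$, and its range increases with
$k$. Write $P_X$ for the law of $X$ and $\|\cdot\|_{P,2}$ for the norm of
$L^2(P_X)$.

Let $Z$ be a bounded measurable function of the response, with regression
function $\eta(x)=\E\{Z(Y)\mid X=x\}$. Its forest estimate is an average of
$B_n$ functions, each distributed as $\Pi_KZ$ with $m=N_n$ and $K=K_n$.
Convexity gives
\begin{equation}
 \E\Bigl\|\sum_{i=1}^n\bar\alpha_i(\cdot)Z(Y_i)-\eta\Bigr\|_{P,2}^2
 \le\E\|\Pi_KZ-\eta\|_{P,2}^2 ,
 \label{eq:forest}
\end{equation}
so it will be enough to study one tree.

\section{Theoretical properties}

We keep the standing conventions of \citet{CQY} and their numbering of
assumptions. Thus $\MY$ is compact with diameter $D_Y$, which we may take to
be positive, and $M(x,\cdot)$ is $2D_Y$-Lipschitz for almost every $x$. The
support $S$ of $P_X$ is measurable and $P_X(S)=1$. The risk of the forest,
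averaged over the data and all randomization, is
\[
 \mathcal R_n=\E\int d_Y^2\{\widehat f_n(x),f^\star(x)\}\,dP_X(x).
\]

\subsection{Consistency of the forest}

Let $\Omega_0$ be a deterministic countable dense subset of $\MY$.

\begin{assumption}[Identification]\label{A1}
For $P_X$-almost every $x$, the minimum in \eqref{eq:target} is attained at
only one point.
\end{assumption}

An $\varepsilon$-bracket is a pair of measurable sets $A^-\subseteq A^+$ whose
gap $A^+\setminus A^-$ has probability at most $\varepsilon$. It covers $A$
if $A^-\subseteq A\subseteq A^+$, apart from a null set common to the whole
class. Let $H(\varepsilon)$ be the logarithm of the least number of
$\varepsilon$-brackets needed to cover $\mathcal H_\mu$.

\begin{assumption}[Split complexity]\label{A2}
The function $h_\mu$ is measurable and, for constants $C_H<\infty$ and $q>0$,
one of the following holds throughout $0<\varepsilon<1$:
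\[
 \textnormal{(i)}\quad H(\varepsilon)\le C_H\log(e/\varepsilon);
 \qquad\qquad
 \textnormal{(ii)}\quad H(\varepsilon)\le C_H\varepsilon^{-q}.
\]
\end{assumption}

To treat the two cases together, define
\[
 \delta_m=\inf_{0<\varepsilon<1}
 \Bigl\{55\varepsilon+\frac{H(\varepsilon)+\log(4/\varepsilon)}m\Bigr\},
 \qquad
 \rho_m=\begin{cases}\log(em)/m&\text{in case (i)},\\
                     m^{-1/(q+1)}&\text{in case (ii)}.\end{cases}
\]
The respective choices $\varepsilon=1/m$ and $\varepsilon=m^{-1/(q+1)}$ show
that $\delta_m=O(\rho_m)$.

Let $\mathcal S_t$ be the set of pairs $(\beta,c)$ that leave observations in
both children of $t$. For $Z=d_Y^2(\cdot,\omega)$, such a pair has gain
\[
 \Gamma_{t,\omega}(\beta,c)
 =w_tp_{t,L}p_{t,R}(\bar Z_{t_L}-\bar Z_{t_R})^2 ,
\]
which is the decrease that the split produces in the mean squared residual of
$Z$. Let $\mathscr F_k$ be generated by the sample and by the randomization
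used to grow the tree to depth $k$.

\begin{assumption}[Conditional split compatibility]\label{A3}
Each $\omega\in\Omega_0$ has a constant $c_\omega>0$ such that, for all $m$,
$k<K$ and $t\in\mathcal L_k$, almost surely
\[
 \E\{\Gamma_{t,\omega}(\widehat\beta_t,\widehat c_t)\mid\mathscr F_k\}
 \ge c_\omega\sup_{(\beta,c)\in\mathcal S_t}\Gamma_{t,\omega}(\beta,c).
\]
\end{assumption}

The \emph{ridge-density hypotheses} of \citet{CQY} are that $S$ is compact,
that $h_\mu(x,\beta)=\langle\Psi(x),\Psi(\beta)\rangle$ for $x\in S$ and
$\beta\in\MX$, and that the map $\Psi$ is of one of two kinds.
\begin{enumerate}
\item[(a)] It maps $\MX$ onto a convex subset of a real Hilbert space, sends
$\mu$ to $0$, and is continuous and injective on $S$.
\item[(b)] The space $\MX$ is a connected, complete, finite-dimensional
Riemannian manifold without boundary, and $\Psi:\MX\to T_\mu\MX$ is Borel,
with $\Exp_\mu\Psi(x)=x$ and $\|\Psi(x)\|=d_X(\mu,x)$.
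\end{enumerate}
For example, centred quantile functions give (a) for the Wasserstein space on
the line, and (b) includes spheres and Log--Cholesky spaces of matrices.

\begin{theorem}[Forest consistency]\label{thm:cons}
Assume \ref{A1}--\ref{A3} and the ridge-density hypotheses. If
$N_n\to\infty$ and the admissible depths satisfy $K_n\to\infty$ and
$2^{K_n}\rho_{N_n}\to0$, then $\mathcal R_n\to0$ for every deterministic
sequence $B_n\ge1$.
\end{theorem}

Since $C_H$ is fixed, this is Theorem~1 of \citet{CQY}. Appendix~2 derives it
from the two lemmas of Appendix~1. The training-error bound used there has a
term of order $K^{-1/2}$ where the recursion of \citet{KT} gives $K^{-1}$.
Neither theorem is affected by this difference.

\subsection{Polynomial convergence rate}

The ridge library $\mathcal G_\mu$ consists of the functions on $S$ that are
finite sums $g=c+\sum_l\psi_l\{h_\mu(\cdot,\beta_l)\}$, where $\psi_l$ has
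bounded variation on the interval spanned by $h_\mu(S,\beta_l)$. The local
variation of $g$ in a node $t$ is
\[
 \mathcal V_\mu(g;t)=\inf\sum_l\mathrm{TV}_{I_{\beta_l}(t)}(\psi_l).
\]
Here the infimum runs over the representations of $g$, $\mathrm{TV}_I$ is
total variation on $I$, and $I_\beta(t)$ is the interval spanned by
$h_\mu(t\cap S,\beta)$.

\begin{assumption}[Negative type]\label{A4}
The kernel $d_Y^2$ is of negative type. Equivalently \citep{Schoenberg},
$d_Y(y,\omega)=\|\Phi(y)-\Phi(\omega)\|_{\mathbb H}$ for a map $\Phi$ into a
Hilbert space $\mathbb H$. The map is chosen to vanish at a fixed point, and
$\mathbb H$ is the closed span of its image, with a fixed finite or countable
orthonormal basis $(e_j)$.
\end{assumption}

The scales, normalized coordinates and coordinate regression functions are
\[
 a_j=\sup_{y\in\MY}|\langle\Phi(y),e_j\rangle_{\mathbb H}|,\qquad
 z_j(y)=\frac{\langle\Phi(y),e_j\rangle_{\mathbb H}}{a_j},\qquad
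 \eta_j(x)=\E\{z_j(Y)\mid X=x\}.
\]

\begin{assumption}[Coordinatewise split compatibility]\label{A5}
For each $j$, the inequality in Assumption~\ref{A3} holds for the gains of
$Z=z_j$, with a constant $c_j\in(0,1]$.
\end{assumption}

\begin{assumption}[Local ridge approximation]\label{A6}
For some $s>2$, each $\eta_j$ is the $L^2(P_X)$ limit of a deterministic
sequence $g_{j,\ell}\in\mathcal G_\mu$ satisfying
\[
 \E\sum_{t\in\mathcal L_k}\mathcal V_\mu(g_{j,\ell};t)^s\le V_j^s,
 \qquad 0\le k<K,
\]
where $V_j\ge0$ does not depend on $\ell$, $m$ or $k$.
\end{assumption}

\begin{assumption}[Weighted square summability]\label{A7}
The sum $\Lambda=\sum_ja_j^2(1+V_j^2/c_j)$ is finite.
\end{assumption}

\begin{assumption}[Node-size moment bound]\label{A8}
There are constants $A_0$ and $\nu\ge s/(s-2)$ with
$(\E\max_{t\in\mathcal L_k}w_t^\nu)^{1/\nu}\le A_02^{-k}$ for all the sample
sizes considered and all $0\le k<K$.
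\end{assumption}

\begin{assumption}[Uniform quadratic growth]\label{A9}
There is $c_0>0$ such that, for $P_X$-almost every $x$ and all
$\omega\in\MY$,
\[
 M(x,\omega)-M\{x,f^\star(x)\}\ge c_0d_Y^2\{\omega,f^\star(x)\}.
\]
\end{assumption}

Assumptions~\ref{A5} and~\ref{A7} are listed only for comparison. In their
place we require finiteness of
\[
 \Lambda_0=\sum_ja_j^2(1+V_j^2).
\]

\begin{theorem}[Forest polynomial rate]\label{thm:rate}
Assume \ref{A2}, \ref{A4}, \ref{A6}, \ref{A8}, \ref{A9} and
$\Lambda_0<\infty$. For admissible $K_n\ge1$ and deterministic $B_n\ge1$,
\begin{equation}
 \mathcal R_n\le\frac{96\Lambda_0}{c_0^2}
 \bigl\{(A_02^{1-K_n})^{2/s}+2^{K_n}\delta_{N_n}\bigr\}.
 \label{eq:rate}
\end{equation}
In particular, if $N_n\to\infty$ and
$K_n=\lfloor\frac s{s+2}\log_2(1/\rho_{N_n})\rfloor$ is admissible for large
$n$, then
\[
 \mathcal R_n=\begin{cases}
 O[\{\log(eN_n)/N_n\}^{2/(s+2)}]&\text{in case \textnormal{(i)}},\\
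 O[N_n^{-2/\{(q+1)(s+2)\}}]&\text{in case \textnormal{(ii)}}.
 \end{cases}
\]
\end{theorem}

These are the depths and rates in Theorem~2 of \citet{CQY}. That theorem
follows, because $c_j\le1$ gives $\Lambda_0\le\Lambda$. The tree rule still
matters, since Assumptions~\ref{A6} and~\ref{A8} concern the nodes it
produces. Once they hold, however, nothing further about the choice of splits
is needed. The proof is in Appendix~3.

\begin{thebibliography}{99}

\bibitem[Barron(1991)]{Barron}
A.~R. Barron. Complexity regularization with application to artificial neural
networks. In \emph{Nonparametric Functional Estimation and Related Topics},
561--576. Kluwer, 1991.

\bibitem[Capitaine et~al.(2024)]{Cap}
L.~Capitaine, J.~Bigot, R.~Thi\'ebaut and R.~Genuer. Fr\'echet random forests
for metric space valued regression with non Euclidean predictors.
\emph{J. Mach. Learn. Res.}, 25, 2024.

\bibitem[Cattaneo et~al.(2024)]{CCK}
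M.~D. Cattaneo, R.~Chandak and J.~M. Klusowski. Convergence rates of oblique
regression trees for flexible function libraries. \emph{Ann. Statist.},
52:466--490, 2024.

\bibitem[Chen et~al.(2026)]{CQY}
J.~Chen, R.~Qiu and Z.~Yu. Fr\'echet oblique forest for non-Euclidean
regression. arXiv preprint, November 2026.

\bibitem[Diaconis and Shahshahani(1984)]{DS}
P.~Diaconis and M.~Shahshahani. On nonlinear functions of linear
combinations. \emph{SIAM J. Sci. Statist. Comput.}, 5:175--191, 1984.

\bibitem[Frieze and Kannan(1999)]{FK}
A.~Frieze and R.~Kannan. Quick approximation to matrices and applications.
\emph{Combinatorica}, 19:175--220, 1999.

\bibitem[Gy\"orfi et~al.(2002)]{GKKW}
L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak and H.~Walk. \emph{A Distribution-Free
Theory of Nonparametric Regression}. Springer, 2002.

\bibitem[Hoeffding(1963)]{Hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables.
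\emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem[Klusowski and Tian(2024)]{KT}
J.~M. Klusowski and P.~M. Tian. Large scale prediction with decision trees.
\emph{J. Amer. Statist. Assoc.}, 119:525--537, 2024.

\bibitem[Liang et~al.(2015)]{LRS}
T.~Liang, A.~Rakhlin and K.~Sridharan. Learning with square loss:
localization through offset Rademacher complexity. In \emph{Proceedings of
the 28th Conference on Learning Theory}, 2015.

\bibitem[Petersen and M\"uller(2019)]{PM}
A.~Petersen and H.-G. M\"uller. Fr\'echet regression for random objects with
Euclidean predictors. \emph{Ann. Statist.}, 47:691--719, 2019.

\bibitem[Qiu et~al.(2024)]{QYZ}
R.~Qiu, Z.~Yu and R.~Zhu. Random forest weighted local Fr\'echet regression
with random objects. \emph{J. Mach. Learn. Res.}, 25, 2024.

\bibitem[Schoenberg(1938)]{Schoenberg}
I.~J. Schoenberg. Metric spaces and positive definite functions.
\emph{Trans. Amer. Math. Soc.}, 44:522--536, 1938.

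\bibitem[Sch\"otz(2019)]{Schotz}
C.~Sch\"otz. Convergence rates for the generalized Fr\'echet mean via the
quadruple inequality. \emph{Electron. J. Stat.}, 13:4280--4345, 2019.

\bibitem[Scornet et~al.(2015)]{SBV}
E.~Scornet, G.~Biau and J.-P. Vert. Consistency of random forests.
\emph{Ann. Statist.}, 43:1716--1741, 2015.

\bibitem[Xu et~al.(2026)]{XGT}
Z.~Xu, S.~Ghosh and Y.~S. Tan. On the statistical optimality of optimal
decision trees. arXiv:2603.05340, 2026.

\bibitem[Zhan et~al.(2026)]{ZLX}
H.~Zhan, Y.~Liu and Y.~Xia. Consistency of oblique decision tree and its
boosting and random forest, 2026. Preprint version arXiv:2211.12653.

\bibitem[Zhang and Ma(2026)]{ZM}
L.~Zhang and W.~Ma. Covariance-driven regression trees: reducing overfitting
in CART. arXiv:2601.07281, 2026.

\end{thebibliography}

\appendix
\section*{Appendix 1}
\subsection*{Sampling error and approximation by splits}

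For a measurable $Z:\MY\to[0,1]$, let $\eta:\MX\to[0,1]$ be its regression
function. Define the noise and the expected excess training error by
\[
 \xi(x,y)=Z(y)-\eta(x),\qquad
 \mathcal E=\E\bigl(\|Z-\Pi_KZ\|_m^2-\|\xi\|_m^2\bigr).
\]

\begin{lemma}[Sampling error]\label{lem:sampling}
Under Assumption~\ref{A2}, every tree rule satisfies
\begin{align}
 \E\|\Pi_KZ-\eta\|_{P,2}^2&\le3(\mathcal E+2^K\delta_m),\label{eq:risk}\\
 \mathcal E&\le2\,\E\|\eta-\Pi_K\eta\|_m^2+2^K\delta_m.\label{eq:train}
\end{align}
\end{lemma}

\begin{proof}
Let $f$ be either $\Pi_KZ$ or $\Pi_K\eta$, and put $u=f-\eta$. We show that
\begin{equation}
 \E\bigl\{\tfrac13\|u\|_{P,2}^2+2|\langle u,\xi\rangle_m|-\|u\|_m^2\bigr\}
 \le2^K\delta_m .
 \label{eq:offset}
\end{equation}
Both claims then follow from the identity
$\|Z-f\|_m^2-\|\xi\|_m^2=\|u\|_m^2-2\langle u,\xi\rangle_m$. For $f=\Pi_KZ$
its left side has mean $\mathcal E$, which gives \eqref{eq:risk}. For
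$f=\Pi_K\eta$ the mean is at least $\mathcal E$, because $\Pi_KZ$ is the
least-squares fit, and this gives \eqref{eq:train}.

Fix $0<\varepsilon<1$. Assign each split to one of $e^{H(\varepsilon)}$
covering brackets, and divide $[0,1]$ into at most $2/\varepsilon$ intervals
of length at most $\varepsilon$. Consider all depth-$K$ trees with a value in
$[0,1]$ on each leaf. The \emph{type} of such a tree lists the bracket at each
internal node and the interval at each leaf. The number of pairs
$(\tau,\sigma)$ consisting of a type and a sign is at most
$\exp[2^K\{H(\varepsilon)+\log(4/\varepsilon)\}]$.

For each type $\tau$, fix one tree of that type, let $f_\tau$ be the function
it defines, and put $u_\tau=f_\tau-\eta$. Let $\Delta_\tau$ equal $1$ on the
union of the gaps of its $2^K-1$ brackets and $\varepsilon$ elsewhere, so that
$\E\Delta_\tau(X)\le2^K\varepsilon$. A point outside these gaps and the common
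null set follows the same path in every tree of type $\tau$. Hence, if $f$ has
type $\tau$, then $|u-u_\tau|\le\Delta_\tau$ off that null set. On $[-1,1]$,
the map $v\mapsto v^2$ is $2$-Lipschitz and $v\mapsto\pm2v\xi-v^2$ is
$4$-Lipschitz. The expression in braces in \eqref{eq:offset} is therefore
almost surely at most $2^K\varepsilon+m^{-1}\max_{\tau,\sigma}W_{\tau,\sigma}$,
where
\[
 W_{\tau,\sigma}=\frac m3\|u_\tau\|_{P,2}^2
 +\sum_{i=1}^m(2\sigma u_\tau\xi-u_\tau^2+4\Delta_\tau)(X_i,Y_i).
\]

Hoeffding's lemma \citep{Hoeffding} states that
$\E e^{\lambda(U-\E U)}\le e^{\lambda^2/8}$ for $U\in[0,1]$ and
$\lambda\in\mathbb R$. Applied conditionally on $X$, it gives
\[
 \E\bigl(e^{2\sigma u_\tau\xi-u_\tau^2+4\Delta_\tau}\mid X\bigr)
 \le e^{-u_\tau^2/2}e^{4\Delta_\tau}
 \le1-\tfrac13u_\tau^2+54\Delta_\tau ,
\]
since $e^{-v/2}\le1-v/3$ and $e^{4v}\le1+54v$ on $[0,1]$ by convexity.
Independence and $1+v\le e^v$ now yield
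$\E e^{W_{\tau,\sigma}}\le\exp(54m2^K\varepsilon)$. By Jensen's inequality,
\[
 \E\max_{\tau,\sigma}W_{\tau,\sigma}
 \le\log\sum_{\tau,\sigma}\E e^{W_{\tau,\sigma}}
 \le2^K\{H(\varepsilon)+\log(4/\varepsilon)+54m\varepsilon\}.
\]
Taking the infimum over $\varepsilon$ proves \eqref{eq:offset}.
\end{proof}

\begin{lemma}[Approximation by splits]\label{lem:density}
Under the ridge-density hypotheses, every bounded Borel function $\eta$ on
$\MX$ is an $L^1(P_X)$ limit of finite linear combinations of the indicators
$\one_A$, $A\in\mathcal H_\mu$.
\end{lemma}

\begin{proof}
Let $Q$ be the closure of $\Psi(S)$ and let
$\mathcal C=\{\lambda\Psi(\beta):\lambda\ge0,\ \beta\in\MX\}$. Then $Q$ is
compact, $\mathcal C$ is a convex cone containing $Q$, and $\Psi|_S$ has a
continuous left inverse $\kappa:Q\to\MX$. In case (a) this holds because
$\Psi(\MX)$ is convex and $\Psi$ is a homeomorphism of $S$ onto $Q$. In case
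(b), $Q$ is bounded in a finite-dimensional space and $\kappa=\Exp_\mu$.
Moreover $\Psi(\Exp_\mu v)=v$ for small $v$, since
$\|\Psi(\Exp_\mu v)\|\le\|v\|$ and $\Exp_\mu$ is injective near $0$; thus
$\mathcal C=T_\mu\MX$.

The functions $z\mapsto e^{\langle z,v\rangle}$, $v\in\mathcal C$, span an
algebra on $Q$ that contains the constants. It separates points, because
$z\ne z'$ forces $\langle z-z',v\rangle\ne0$ for $v=z$ or $v=z'$. By the
Stone--Weierstrass theorem, such an algebra is uniformly dense in $C(Q)$. It
is therefore dense in $L^1$ of the law of $\Psi(X)$. Approximating
$\eta\circ\kappa$ and composing with $\Psi$ shows that $\eta$ is an $L^1(P_X)$
limit of linear combinations of functions $e^{\lambda h_\mu(\cdot,\beta)}$.
As $h_\mu(\cdot,\beta)$ is bounded on $S$, each of these is a uniform limit on
$S$ of linear combinations of indicators $\one\{h_\mu(\cdot,\beta)\le c\}$.
\end{proof}

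\section*{Appendix 2}
\subsection*{Proof of Theorem~\ref{thm:cons}}

Write $m=N_n$ and $K=K_n$. Fix $\omega\in\Omega_0$ and take
$Z=d_Y^2(\cdot,\omega)/D_Y^2$; the rescaling does not affect
Assumption~\ref{A3}. Let $\Gamma_t^*$ be the supremum of the gains of $Z$ at
$t$, and let $r_k=Z-\Pi_kZ$, so that $|r_k|\le1$.

If $A\in\mathcal H_\mu$ divides the observations in $t\in\mathcal L_k$ into
two nonempty groups, then
\[
 \langle r_k,\one_{A\cap t}\rangle_m
 =w_tp_{t,L}p_{t,R}(\bar Z_{t_L}-\bar Z_{t_R}).
\]
Otherwise this inner product is zero. In both cases its modulus is at most
$(w_t\Gamma_t^*)^{1/2}$. Since $\sum_{t\in\mathcal L_k}w_t=1$, the
Cauchy--Schwarz inequality and Assumption~\ref{A3} give
\[
 c_\omega\,\E\langle r_k,\one_A\rangle_m^2
 \le c_\omega\,\E\sum_{t\in\mathcal L_k}\Gamma_t^*
 \le\E\|r_k\|_m^2-\E\|r_{k+1}\|_m^2 .
\]
The right sides sum to at most $1$ over $0\le k<K$. We may thus fix a
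deterministic $k<K$ for which
$\E|\langle r_k,\one_A\rangle_m|\le(c_\omega K)^{-1/2}$ for every
$A\in\mathcal H_\mu$.

Now $\|r_K\|_m\le\|r_k\|_m$, $r_k-\xi=\eta-\Pi_kZ$, and $r_k$ is orthogonal to
$\Pi_kZ$. For any fixed finite combination $g=\sum_lb_l\one_{A_l}$ of split
indicators, it follows that
\[
 \mathcal E\le2\,\E\langle r_k,r_k-\xi\rangle_m
 =2\,\E\langle r_k,\eta\rangle_m
 \le2\|\eta-g\|_{L^1(P_X)}+\frac{2\sum_l|b_l|}{(c_\omega K)^{1/2}} .
\]
Letting $n\to\infty$ and then using Lemma~\ref{lem:density} gives
$\limsup_n\mathcal E\le0$. As $2^K\delta_m\to0$, inequalities
\eqref{eq:forest} and \eqref{eq:risk} show that
\begin{equation}
 \E\|\widehat M_n(\cdot,\omega)-M(\cdot,\omega)\|_{P,2}^2\longrightarrow0,
 \qquad\omega\in\Omega_0 .
 \label{eq:criterion}
\end{equation}

It remains to pass to minimizers. Let $X$ be an independent test point and
put $\zeta_n=\sup_\omega|\widehat M_n(X,\omega)-M(X,\omega)|$. Both criteria
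are $2D_Y$-Lipschitz in $\omega$, and $\Omega_0$ contains arbitrarily fine
finite nets of $\MY$. Hence \eqref{eq:criterion} implies $\E\zeta_n\to0$. For
$\epsilon>0$, set
\[
 \gamma=\inf\bigl[M(X,\omega)-M\{X,f^\star(X)\}:
                  d_Y\{\omega,f^\star(X)\}>\epsilon\bigr],
 \qquad\inf\varnothing=\infty .
\]
By continuity the infimum can be restricted to $\Omega_0$, so $\gamma$ is
measurable. Compactness and Assumption~\ref{A1} make it almost surely
positive. Since $\widehat f_n(X)$ minimizes $\widehat M_n(X,\cdot)$,
\[
 \Pr[d_Y\{\widehat f_n(X),f^\star(X)\}>\epsilon]
 \le\Pr(\gamma\le2\zeta_n)\longrightarrow0 .
\]
The distance is bounded by $D_Y$, so $\mathcal R_n\to0$. \qed

\section*{Appendix 3}
\subsection*{Proof of Theorem~\ref{thm:rate}}

Again write $m=N_n$ and $K=K_n$, and put $b_K=(A_02^{1-K})^{2/s}$. Fix $j$ and
let $g=g_{j,\ell}$. An increment of a function is bounded by its total
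variation, so $|g(x)-g(x')|\le\mathcal V_\mu(g;t)$ for $x,x'\in t\cap S$.
With $t$ ranging over $\mathcal L_{K-1}$ and $w_*=\max_tw_t$, Jensen's
inequality gives
\[
 \|g-\Pi_Kg\|_m^2\le\|g-\Pi_{K-1}g\|_m^2
 \le\sum_tw_t\mathcal V_\mu(g;t)^2
 \le\Bigl\{w_*\sum_t\mathcal V_\mu(g;t)^s\Bigr\}^{2/s}.
\]
By H\"older's inequality, Assumptions~\ref{A6} and~\ref{A8}, and
$2/(s-2)\le\nu$,
\[
 \E\|g-\Pi_Kg\|_m^2
 \le V_j^2\bigl(\E w_*^{2/(s-2)}\bigr)^{(s-2)/s}\le V_j^2b_K .
\]
The same bound holds with $\eta_j$ in place of $g$, because $I-\Pi_K$ is a
contraction and
$\E\|\eta_j-g_{j,\ell}\|_m^2=\|\eta_j-g_{j,\ell}\|_{P,2}^2\to0$ as
$\ell\to\infty$. Applying both parts of Lemma~\ref{lem:sampling} to
$Z=(1+z_j)/2$, we obtain
\[
 \E\|\Pi_Kz_j-\eta_j\|_{P,2}^2\le6V_j^2b_K+24\cdot2^K\delta_m .
\]
Let $\theta(x)=\E\{\Phi(Y)\mid X=x\}$ and
$\widehat\theta(x)=\sum_i\bar\alpha_i(x)\Phi(Y_i)$. Multiply the last display
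by $a_j^2$ and sum over $j$. By \eqref{eq:forest} and Parseval's identity,
\begin{equation}
 \E\int\|\widehat\theta-\theta\|_{\mathbb H}^2\,dP_X
 \le24\Lambda_0(b_K+2^K\delta_m).
 \label{eq:hilbert}
\end{equation}

Expanding $\|\Phi(y)-\Phi(\omega)\|_{\mathbb H}^2$ shows that
$M(x,\omega)-\widehat M_n(x,\omega)$ equals
$2\langle\widehat\theta(x)-\theta(x),\Phi(\omega)\rangle_{\mathbb H}$ plus a
term free of $\omega$. For almost every $x$ this holds on $\Omega_0$, and
hence on $\MY$ by continuity. Suppressing $x$, Assumption~\ref{A9} and
$\widehat M_n(\widehat f_n)\le\widehat M_n(f^\star)$ give
\[
 c_0d_Y^2(\widehat f_n,f^\star)
 \le2\langle\widehat\theta-\theta,
            \Phi(\widehat f_n)-\Phi(f^\star)\rangle_{\mathbb H}
 \le2\|\widehat\theta-\theta\|_{\mathbb H}\,d_Y(\widehat f_n,f^\star).
\]
Thus $d_Y^2(\widehat f_n,f^\star)\le
4c_0^{-2}\|\widehat\theta-\theta\|_{\mathbb H}^2$, and \eqref{eq:hilbert}
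yields \eqref{eq:rate}. At the stated depth, $2^K$ is within a factor of two
of $\rho_m^{-s/(s+2)}$. Since $\delta_m=O(\rho_m)$, both terms in
\eqref{eq:rate} are $O(\rho_m^{2/(s+2)})$. \qed

\end{document}
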